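\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Correlated label noise and a square-root law for the value of\\ expert labels in supervised classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels sampled from the true posterior probabilities of class membership are as informative as ground-truth labels. Real experts have to learn these probabilities, so their errors are systematic and are correlated across instances. We determine the value of the labels of $m$ experts who have each learned from $N$ verified cases and who sample labels from their own Bayesian posterior distributions. Although the group has seen $mN$ cases, under the least favourable prior an unlimited supply of its labels is worth $2N(\sqrt m-1)$ cases when $m\ge4$. This is a limiting case of a sharp finite-sample inequality that holds for every model and every prior, and that allows for finite label sets and shared experience. For logistic regression we derive the exact minimax efficiency relative to the ground-truth labels. If the prior of the experts is unknown, logistic regression on the vote counts is minimax, and no group is worth as much as $4N$ cases. If it is known, the exchange rate $N\sqrt m$ holds up to universal constants for every bounded linear functional in every convex model. In nonparametric classification, manual labelling of $n$ instances retains the ground-truth rate of convergence for all priors if and only if $n=O(N\sqrt m)$.
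\end{abstract}

\section{Introduction}
The labels in a training set are often the opinions of experts, and a basic question is what such opinions are worth in units of ground-truth labels. \citet{ahfock} observed that nothing is lost when a label is drawn from the posterior probabilities of class membership. They went on to consider $m$ experts whose probabilities are perturbed by a Dirichlet random effect with precision $\alpha_0$, and showed that logistic regression on the vote counts has asymptotic relative efficiency (ARE) $m(1+\alpha_0)/(m+\alpha_0)$. They left two problems open. One is to allow the manual labels to be less informative than the ground truth. The other is to find the efficiency when the errors on similar instances are correlated.

The two problems are connected. If errors are centred and are drawn afresh for each instance, then enough labels reveal the true classification rule, however little the experts know. Consider instead $m$ clinicians who have each seen $N$ cases confirmed by biopsy, and who now label $n$ new images. A clinician who has learned the wrong boundary will apply it to every image, and the labels cannot be worth more than the $mN$ confirmed cases behind them. We ask how much of this experience can be recovered from the labels.

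We keep the principle that labels are sampled from a posterior distribution, but use the posterior that the expert actually has. Let $r=n/N$, and let $\rho$ be the fraction of the $N$ cases that is common to all of the experts. Define
\begin{align}
Q(t)=2+t+\frac{(1+t)^2}{r}+(m-1)\rho,\qquad
\meff=\min_{t\ge0}\Big\{t+\frac{m}{Q(t)}\Big\}. \label{eq:meff}
\end{align}
Our main finding is that, for $n\ge N$, the labels are worth $N\meff$ ground-truth cases under the least favourable prior. When $\rho=0$ and $r\to\infty$,
\begin{align}
\meff\to m/2\quad(m\le4),\qquad \meff\to2(\sqrt m-1)\quad(m\ge4). \label{eq:sqrt}
\end{align}
The square root arises because weak evidence enters twice. If an expert's experience carries a small amount $a$ of information about some aspect of the rule, then a draw from the posterior has correlation of order $a$ with the truth, and so carries information of order $a^2$. A group can detect that aspect when $ma^2\ge1$, while the pooled cases detect it when $ma\ge1$. We prove that no prior, in any dimension, makes the loss greater than this.

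Section \ref{sec:manual} reviews earlier work and sets out the model. Section \ref{sec:efficiency} proves the finite-sample inequality behind \eqref{eq:meff}, and derives the ARE for logistic regression both when the prior is known to the analyst and when it is not. Section \ref{sec:nonpar} establishes the square-root law in nonparametric models, and locates the sample size at which label noise ceases to be harmless. Section \ref{sec:numerical} tabulates the efficiencies, and Section \ref{sec:conclusion} discusses limitations.

\section{Manual labelling}
\label{sec:manual}
\subsection{Prior work}
Statistical analyses of label noise usually take the errors to be independent across instances \citep{dawid,cannings,ahfock}. In that setting \citet{cheng} show that reducing $m$ labels to a majority vote loses a factor $\sqrt m$ in efficiency. Their loss is caused by the aggregation and disappears if all of the labels are kept. The loss found here applies to every use of the labels.

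The closest work that we know of is in distributed inference. In the Gaussian white noise model, \citet{szabo} show that averaging draws from local posteriors gives a suboptimal rate, and that the pooled-data rate is restored by altering the local priors or likelihoods. We take the experts as given, allow any prior, and find the best that any aggregation can achieve. \citet{wang} show that one posterior draw has half of the full efficiency in regular models, which corresponds to $m=1$ in \eqref{eq:sqrt}. They also use the stability of a posterior draw under a change of one case, as we do in Theorem \ref{thm:holder}. A squaring of weak evidence appears in the bound of \citet{richter} for majority votes between two simple hypotheses. \citet{vives} obtained a cube-root rate for Gaussian agents who learn from noisy observations of each other's actions.

Posterior sampling has been proposed as a description of human judgement by \citet{vul}. In forecast aggregation, richer reports can recover the pooled data in conjugate models \citep{frongillo}. Shared information limits the effective number of experts \citep{clemen,palley}, and so does ignorance of the prior \citep{prelec,arieli}. To our knowledge, neither \eqref{eq:meff} nor a square-root law that is valid for arbitrary priors has been given before.

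\subsection{Label noise}
A case is a pair $(Y,Z)$, where the feature vector $Y$ has a known distribution and
\[
\pr(Z=1\mid Y=y)=\tau(y;\theta),\qquad\theta\in\Theta .
\]
Write $P_\theta$ for the distribution of a case. All spaces are standard Borel. The parameter is drawn from a prior $\Pi$, and expectations include the average over $\theta$. An expert sees a sample $D$ of $N$ cases from $P_\theta$, and labels new feature vectors $Y_1,\ldots,Y_n$ according to
\[
\theta'\mid D\sim\Pi(\cdot\mid D),\qquad Z_j'\mid\theta',Y_j\sim\text{Bernoulli}\{\tau(Y_j;\theta')\}.
\]
Equivalently, the expert draws the whole label vector from the posterior distribution of the ground-truth label vector. As $\theta$ and $\theta'$ are exchangeable, $\theta'\sim\Pi$. The manually labelled dataset therefore has the same marginal distribution as a correctly labelled one, just as in \citet{ahfock}. However, the errors are now correlated through the random effect $\tau(\cdot;\theta')$.

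Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote $L^2$ inner products and norms. For $a\in L^2(\Pi)$ put $(Ba)(D)=\E\{a(\theta)\mid D\}$. The adjoint of $B$ is $(B^*T)(\theta)=\E\{T(D)\mid\theta\}$. The operator
\[
K=B^*B,\qquad (Ka)(\theta)=\E\{a(\theta')\mid\theta\},
\]
is self-adjoint with $0\le K\le1$. It is familiar from admissibility theory and from the Gibbs sampler \citep{eaton,liu}. We use $x\in[0,1]$ for its spectral variable and write $t=(1-x)/x$.

We first consider the estimation of a single quantity $f(\theta)$, such as a local average of $\tau$.

\begin{assumption}
\label{as:unbiased}
There is a square-integrable statistic $T$ of $N$ cases with $\E(T\mid\theta)=f(\theta)$ and $\E\{T-f(\theta)\}^2\le V$.
\end{assumption}

The following lemma is a form of the bound of \citet{barankin}.

\begin{lemma}
\label{lem:spectral}
Under Assumption \ref{as:unbiased}, the spectral measure $\nu$ of $f$ with respect to $K$ has no mass at $x=0$, and $\int t\,d\nu\le V$.
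\end{lemma}
\begin{proof}
For $\epsilon>0$ let $a=(K+\epsilon)^{-1}f$. As $f=B^*T$ and $\langle a,Ka\rangle\le\langle a,f\rangle$,
\[
0\le\|T-Ba\|^2=\|T\|^2-2\langle a,f\rangle+\langle a,Ka\rangle\le\|f\|^2+V-\int\frac{d\nu}{x+\epsilon}.
\]
Let $\epsilon\to0$ and use $\|f\|^2=\int d\nu$.
\end{proof}

\subsection{Group labelling}
Now let there be $m$ experts. The experience $D_k$ of expert $k$ consists of $\rho N$ cases that are common to the group and $(1-\rho)N$ private cases. Distinct cases are independent draws from $P_\theta$. Using independent randomisation, each expert supplies $n$ labels,
\[
\theta_k\mid D_k\sim\Pi(\cdot\mid D_k),\qquad
Z'_{jk}\mid\theta_k,Y_{jk}\sim\text{Bernoulli}\{\tau(Y_{jk};\theta_k)\}\quad(j=1,\ldots,n).
\]
In the \emph{common design} all experts label the same new random sample, so that $Y_{jk}=Y_j$. In the \emph{separate design} the $Y_{jk}$ are all independent. The analyst sees only the pairs $(Y_{jk},Z'_{jk})$, and knows $\Pi$ unless we say otherwise.

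We need two inequalities from \citet[Theorems 5.1 and 5.2]{hoeffding}. Let a symmetric function of $N$ independent and identically distributed variables have variance $\zeta$. Its conditional expectation given $\rho N$ of the variables has variance at most $\rho\zeta$. The associated U-statistic on $n\ge N$ variables has variance at most $N\zeta/n$.

\begin{lemma}
\label{lem:group}
For every $g\in L^2(\Pi)$,
\[
\E\Big\{\frac1m\sum_{k=1}^m g(\theta_k)-Kg(\theta)\Big\}^2\le\frac1m\big\langle g,\{1-K^2+(m-1)\rho(K-K^2)\}g\big\rangle .
\]
\end{lemma}
\begin{proof}
As $\theta_k\sim\Pi$, we have $\E\,\var\{g(\theta_k)\mid\theta\}=\|g\|^2-\|Kg\|^2$. The experts are independent given $\theta$ and the common cases $D_0$. For $k\ne l$, the covariance of $g(\theta_k)$ and $g(\theta_l)$ given $\theta$ is therefore
\[
\var[\E\{Bg(D_k)\mid\theta,D_0\}\mid\theta]\le\rho\,\var\{Bg(D_k)\mid\theta\}.
\]
The right side has expectation $\rho(\|Bg\|^2-\|Kg\|^2)$.
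\end{proof}

\section{Relative efficiency}
\label{sec:efficiency}
With $\rho=0$ and access to the verified cases, averaging $T$ over the experts would give mean squared error at most $V/m$. Theorem \ref{thm:main} shows that with access to the labels alone, $m$ is replaced by $\meff$. It uses only the fact that expert $k$ supplies $n$ independent draws from $P_{\theta_k}$, and so it applies to an arbitrary family $\{P_\theta\}$.

\begin{theorem}
\label{thm:main}
Suppose that Assumption \ref{as:unbiased} holds and $n\ge N$. In the separate design, for every model and every prior, there is an estimator $\widehat f$ based on the manual labels with
\[
\E\{\widehat f-f(\theta)\}^2\le V/\meff .
\]
For each $m$, $N$, $n\ge N$ and $\rho$, the statement is false if $\meff$ is replaced by any larger number.
\end{theorem}
\begin{proof}
We use a spectral filter, as in the regularisation of inverse problems \citep{engl}. Let $w$ be a bounded function on $[0,1]$ and put $a=w(K)f$. Let $U_k$ be the average of the posterior mean $Ba$ over all subsets of size $N$ of the pairs labelled by expert $k$. Set $\widehat f=m^{-1}\sum_kU_k$. Given $\theta,\theta_1,\ldots,\theta_m$, the $U_k$ are independent with means $Ka(\theta_k)$. The three terms in
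\[
\widehat f-f(\theta)=\frac1m\sum_k\{U_k-Ka(\theta_k)\}+\Big\{\frac1m\sum_kKa(\theta_k)-K^2a(\theta)\Big\}+(K^2a-f)(\theta)
\]
are therefore orthogonal. By the U-statistic inequality and $\theta_k\sim\Pi$, the first has mean square at most $\langle a,(K-K^2)a\rangle/(mr)$. Lemma \ref{lem:group} with $g=Ka$ bounds the second. Hence
\begin{align}
\E\{\widehat f-f(\theta)\}^2&\le\int\big[\{1-x^2w(x)\}^2+w(x)^2v(x)\big]\,d\nu, \label{eq:filter}\\
v(x)&=\frac1m\Big\{\frac{x(1-x)}r+x^2(1-x^2)+(m-1)\rho x^3(1-x)\Big\}=\frac{x^4\,tQ(t)}{m}.\nonumber
\end{align}
For $x>0$ take $w(x)=x^2/\{x^4+v(x)\}$. This is at most $m$, because $x^4+v(x)\ge x^2/m$. The integrand in \eqref{eq:filter} becomes
\[
\frac{v(x)}{x^4+v(x)}=\frac{t}{t+m/Q(t)}\le\frac t{\meff},
\]
and Lemma \ref{lem:spectral} gives the bound.

For sharpness let $P_\theta=\mathcal N(\theta,N)$ and $f(\theta)=\theta$, so that the sample mean has $V=1$. Fix $t>0$, and let $\Pi=\mathcal N(0,1/t)$ and $x=1/(1+t)$. The mean of $D_k$ is $\theta+\xi_k$, where the $\xi_k$ are standard normal with correlation $\rho$. The mean of the $n$ values supplied by expert $k$ is sufficient for $\theta_k$, and equals
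\begin{align}
W_k=x(\theta+\xi_k)+x^{1/2}\xi_k'+r^{-1/2}\xi_k'', \label{eq:normal}
\end{align}
with further independent standard normal variables $\xi_k'$ and $\xi_k''$. The average $\overline W$ is sufficient for $\theta$, and $\overline W/x\mid\theta\sim\mathcal N(\theta,Q(t)/m)$. The Bayes risk is thus $1/\{t+m/Q(t)\}$, whose supremum over $t>0$ is $1/\meff$.
\end{proof}

\begin{remark}
\label{rem:order}
Let $r\ge1$ and $\lambda=\min\{m^{1/2},(mr)^{1/3},1/\rho\}$. Then $Q(t)\le8m/\lambda$ for $t\le\lambda$, and $Q(\lambda)\ge m/\lambda$. Consequently
\[
\lambda/8\le\meff\le2\lambda .
\]
The three terms in $\lambda$ are the limits set by posterior sampling, by the number of labels, and by shared experience.
\end{remark}

\begin{remark}
Unequal amounts of experience add in quadrature. Let $\rho=0$, and let expert $k$ have $N_k$ cases and supply $n_k\ge N_k$ labels. Suppose that Assumption \ref{as:unbiased} holds for each $N_k$ with $V=\sigma^2/N_k$. Put $G_k(u)=N_k/Q_k(u/N_k)$, where $Q_k$ is $Q$ with $r=n_k/N_k$. Then mean squared error $\sigma^2/N_*$ is attainable, where $N_*=\min_{u\ge0}\{u+\sum_kG_k(u)\}$.

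To see this, note that $G_k$ is decreasing, and is convex because $2Q_k'^2\ge Q_kQ_k''$. The tangents at the minimiser give $G_k(u)\ge c_k-b_ku$, with $b_k,c_k>0$, $\sum b_k\le1$ and $\sum c_k=N_*$. Construct $U_k$ from the operator of expert $k$, with $1/b_k$ in place of $m$ in the filter. Its prior-averaged squared bias $s_k^2$ and variance $v_k$ satisfy $s_k^2+b_kv_k\le\sigma^2b_k/c_k$, by the calculation above. By the Cauchy--Schwarz inequality, $\sum_k(c_k/N_*)U_k$ has mean squared error at most $\sum_k(c_k/N_*)^2(s_k^2/b_k+v_k)\le\sigma^2/N_*$. As the $n_k$ increase, $N_*$ tends to a value within $2\max_kN_k$ of $2(\sum_kN_k^2)^{1/2}$.
\end{remark}

We now return to the setting of \citet{ahfock}, which is logistic regression in the common design. Let $\tilde y=(1,y^\T)^\T$ and $\tau(y;\beta)=1/\{1+\exp(-\beta^\T\tilde y)\}$. Write $\err(R;\beta)$ for the error rate of a rule $R$, and $\err(b;\beta)$ for that of the linear rule with coefficients $b$.

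\begin{assumption}
\label{as:lr}
The features have finite second moments. At the point $\beta^*$, the Fisher information $I_{LR}$ is positive definite and $\pr(\beta^{*\T}\tilde Y=0)=0$. For a symmetric matrix $J\ne0$, as $(b,\beta)\to(\beta^*,\beta^*)$,
\[
\err(b;\beta)-\err(\beta;\beta)=(b-\beta)^\T J(b-\beta)+o(\|b-\beta^*\|^2+\|\beta-\beta^*\|^2).
\]
\end{assumption}

This is the usual quadratic expansion of the error rate, taken uniformly near $\beta^*$. We compare local asymptotic minimax risks. Let $\Pi$ range over all priors on
\[
\beta=\beta^*+N^{-1/2}I_{LR}^{-1/2}h,\qquad h\in\mathcal H_C=\{h:\|h\|\le C\},
\]
and put $\mathcal E(\widehat R,\Pi)=\E\{\err(\widehat R;\beta)-\err(\beta;\beta)\}$. Define
\[
\mathcal E_G=\sup_\Pi\inf_{\widehat R_G}\mathcal E(\widehat R_G,\Pi),\qquad
\mathcal E_M=\sup_\Pi\inf_{\widehat R_M}\mathcal E(\widehat R_M,\Pi),\qquad
\mathcal E_0=\inf_{\widehat R_M}\sup_\Pi\mathcal E(\widehat R_M,\Pi).
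\]
Here $\widehat R_G$ is any rule based on the $n$ ground-truth labels, and $\widehat R_M$ is any rule based on the manual labels. The rules need not be linear. The analyst may use the prior in $\mathcal E_M$, but not in $\mathcal E_0$. Holding $m$, $r$ and $\rho$ fixed, let
\[
\mathrm{ARE}=\lim_{C\to\infty}\lim_{N\to\infty}\mathcal E_G/\mathcal E_M,\qquad
\mathrm{ARE}_0=\lim_{C\to\infty}\lim_{N\to\infty}\mathcal E_G/\mathcal E_0,
\]
where the inner limits can be read as either upper or lower limits.

\begin{theorem}
\label{thm:are}
Suppose that Assumption \ref{as:lr} holds.

(a) If $r\ge1$, then $\mathrm{ARE}=\meff/r$.

(b) For every $r>0$, $\mathrm{ARE}_0=m_0/r$, where
\[
m_0=\min_{t\ge0}\frac{(1+t)^2}{t+Q(t)/m}<4 .
\]
This efficiency is attained by logistic regression on the vote counts, with the estimate projected onto the parameter set.
\end{theorem}
\begin{proof}
Let $A=I_{LR}^{-1/2}JI_{LR}^{-1/2}$ and $\ell(u)=u^\T Au$. The matrix $A$ is positive semidefinite, as the excess error is nonnegative.

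\emph{Step 1: reduction to quadratic loss.} The Bayes rule classifies $y$ by the sign of $\E\{2\tau(y;\beta)-1\mid\text{data}\}$. Compare it with the linear rule at the posterior mean $\widehat\beta$. For a constant $c$ depending on $C$, they can disagree only if $|\beta^{*\T}\tilde y|\le cN^{-1/2}\|\tilde y\|$. Where they disagree, Taylor's theorem gives
\[
|\E\{2\tau(y;\beta)-1\mid\text{data}\}|\le2|\E\{\tau(y;\beta)\mid\text{data}\}-\tau(y;\widehat\beta)|\le cN^{-1}\|\tilde y\|^2 .
\]
By dominated convergence their risks differ by $o(1/N)$. Hence $N$ times the smallest expected excess error equals the Bayes risk for estimating $h$ under the loss $\ell$, up to a term that is $o(1)$ uniformly in the prior.

\emph{Step 2: a normal limit, uniformly in the prior.} Let $L_0$, $L_k$ and $L_k'$ be the likelihood ratios, relative to $h=0$, of the common cases, the private cases of expert $k$, and the labels of expert $k$. In this step, expectations are under the reference distribution in which all labels are generated independently from $\tau(\cdot;\beta^*)$. A sample of size $\kappa N$ has log-likelihood ratio $h^\T\Delta-\kappa\|h\|^2/2+o_p(1)$, uniformly on $\mathcal H_C$. The $2m+1$ scores $\Delta$ are uncorrelated, even though the experts label the same features. They therefore converge jointly to independent $\mathcal N(0,\kappa I)$ vectors, each with its own $\kappa$. By Skorokhod's representation, we may suppose that the largest uniform distance $\eta_N$ between a log-likelihood ratio and its limit tends to zero almost surely.

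The joint distribution $\Gamma_N$ of the true value $h$ and the draws $h_1,\ldots,h_m$ has density $\E(p_N)$ with respect to $\Pi^{m+1}$, where
\[
p_N=L_0(h)\prod_{k=1}^mL_k(h)\frac{L_0(h_k)L_k(h_k)}{\int L_0L_k\,d\Pi}.
\]
Mark the limiting quantities by $\infty$. We have $p_N\ge e^{-(5m+1)\eta_N}p_\infty$, and both $p_N$ and $p_\infty$ have total integral one. Thus
\[
\|\Gamma_N-\Gamma_\infty\|_1\le2\,\E\Big[\{1-e^{-(5m+1)\eta_N}\}\sup_{h\in\mathcal H_C}\prod_{k=0}^mL_{k,\infty}(h)\Big].
\]
This bound is free of $\Pi$, and tends to zero by dominated convergence. In the same way $\Lambda_N=\prod_kL_k'(h_k)$ satisfies $\E|\Lambda_N-\Lambda_\infty|\to0$, uniformly in $h_1,\ldots,h_m$. The Bayes risk is
\[
\E\min_{b\in\mathcal H_C}\int\ell(b-h)\Lambda_N\,d\Gamma_N .
\]
The loss is bounded here, so the Bayes risk converges uniformly in $\Pi$. The same holds when $\Pi$ is itself random and hidden from the analyst, since $\Gamma_N$ is then a mixture of the distributions above.

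In the limit, expert $k$ sees $h+\xi_k$ and draws $h_k$ from the posterior, and the analyst sees $W_k=h_k+r^{-1/2}\xi_k''$. The noise vectors have independent coordinates distributed as in \eqref{eq:normal}. Since $r$ and $\rho$ are rational, this is the separate design for a normal location model, reduced by sufficiency.

\emph{Step 3: part (a).} In the limiting model, $f(h)=u^\T h$ satisfies Assumption \ref{as:unbiased} with $V=\|u\|^2$. Applying Theorem \ref{thm:main} along the eigenvectors of $A$ bounds every Bayes risk by $\tr(A)/\meff$.

For the converse take $\Pi=\mathcal N(0,I/t)$. By \eqref{eq:normal}, the posterior of $h$ is normal with covariance $\sigma^2I$, where $\sigma^{-2}=t+m/Q(t)$. Conditioning the prior on $\mathcal H_C$ conditions each expert's posterior on $\mathcal H_C$. The two models can therefore be coupled to agree unless one of $h,h_1,\ldots,h_m$ falls outside $\mathcal H_C$ in the unconditioned model. This has probability at most $(m+1)\pr(\|h\|>C)$. For a bounded loss $\min(\ell,c)$, the Bayes risks thus converge as $C\to\infty$. By Anderson's lemma \citep[Lemma 8.5]{vaart} the limit is $\E\min\{\ell(\sigma\xi),c\}$, with $\xi$ standard normal. Letting $c\to\infty$ gives the lower bound $\sigma^2\tr(A)$. Optimising over $t$, the iterated limit of $N\mathcal E_M$ is $\tr(A)/\meff$.

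For the ground-truth labels the limiting observation is $\mathcal N(h,I/r)$, and the same argument gives the limit $\tr(A)/r$ for $N\mathcal E_G$. This proves (a).

\emph{Step 4: part (b).} Logistic regression on the vote counts maximises the concave function $\sum_k\log L_k'(h)$. The maximiser converges to $\overline W$ jointly with the likelihood ratios, and we include it in the Skorokhod representation. Projecting it onto $\mathcal H_C$ in the seminorm $\ell^{1/2}$ makes the loss bounded and does not increase it. By the bounds in Step 2, $N$ times its expected excess error is at most $\E\,\ell(\overline W-h)+o(1)$, uniformly in $\Pi$, where the expectation is in the limiting model. For $f(h)=u^\T h$, Lemmas \ref{lem:group} and \ref{lem:spectral} give
\begin{align*}
\E\{u^\T(\overline W-h)\}^2&\le\frac{\|u\|^2}{mr}+\int\Big\{(1-x)^2+\frac{1-x^2+(m-1)\rho x(1-x)}m\Big\}d\nu\\
&=\frac{\|u\|^2}{mr}+\int t\Big\{\frac{t+Q(t)/m}{(1+t)^2}-\frac1{mr}\Big\}d\nu\le\frac{\|u\|^2}{m_0}.
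\end{align*}
Hence $\E\,\ell(\overline W-h)\le\tr(A)/m_0$.

For the converse let $\Pi=\mathcal N(\mu,I/t)$, where $\mu\sim\mathcal N(0,\kappa I)$ is known to the experts but not to the analyst. The average $\overline W$ is still sufficient. With $x=1/(1+t)$,
\[
\overline W-h=-(1-x)(h-\mu)+\varepsilon,\qquad\varepsilon\sim\mathcal N\{0,x^2Q(t)I/m\},
\]
where $\mu$, $h-\mu$ and $\varepsilon$ are independent. As $\kappa\to\infty$, the posterior variance of each coordinate of $h$ tends to
\[
\frac{(1-x)^2}t+\frac{x^2Q(t)}m=\frac{t+Q(t)/m}{(1+t)^2}.
\]
Truncating as in Step 3 and optimising over $t$ gives the lower bound $\tr(A)/m_0$. The choice $t=1$ shows that $m_0<4$.
\end{proof}

\begin{remark}
As $r\to0$, $\mathrm{ARE}_0\to m$, which is the value found by \citet{ahfock} for exact posterior sampling. Part (b) shows that their estimator remains optimal under correlated errors if nothing is known about the prior. It also shows that no method that ignores the prior, including majority voting, can match the ground truth for all priors once $n\ge4N$. With a known prior and $\rho>0$, the ARE tends to $1/(r\rho)$ as $m\to\infty$. This plays the part of their ceiling $1+\alpha_0$, but it can be less than one.
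\end{remark}

\section{Nonparametric models}
\label{sec:nonpar}
Throughout this section $\rho=0$. In an infinite-dimensional model there is no normal limit to identify the two designs. The sampling error of a common design is shared by all of the experts, and a fixed filter would amplify it. We therefore adapt the filter to the observed features, using an averaged stochastic iteration in the manner of \citet{polyak}.

\begin{theorem}
\label{thm:common}
Suppose that Assumption \ref{as:unbiased} holds and $n\ge N$. In the common design, for every prior, there is an estimator based on the manual labels with
\[
\E\{\widehat f-f(\theta)\}^2\le\frac{104\,V}{\min(\sqrt m,r)} .
\]
\end{theorem}
\begin{proof}
Form $d=\lfloor r\rfloor$ disjoint blocks of $N$ instances, and let $D_{ik}$ be block $i$ with the labels of expert $k$. Put $\lambda=\min(\sqrt m,d)$. Let $g=\psi(K)f$, where $\psi(x)=t$ if $t\le\lambda$ and $\psi(x)=0$ otherwise. As $x(1+t)=1$, Lemma \ref{lem:spectral} gives
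\begin{align}
\|g\|^2\le\lambda V,\qquad\|Kf+Kg-f\|^2\le\nu(t>\lambda)\le V/\lambda. \label{eq:split}
\end{align}
We estimate $Kf(\theta)$ and $Kg(\theta)$ separately.

Let $\overline T$ be the average of all the $T(D_{ik})$. For each $k$, the average over $i$ estimates $f(\theta_k)$ with mean squared error at most $V/d$. By the triangle inequality, Lemma \ref{lem:group} and $1-x^2\le2t$,
\begin{align}
\|\overline T-Kf(\theta)\|\le(V/d)^{1/2}+(2V/m)^{1/2}. \label{eq:Tbar}
\end{align}

Let $K^{(i)}$ be defined like $K$, but with the $N$ features fixed at those of block $i$. Because the features are independent of $\theta$, these operators are independent and self-adjoint, with $0\le K^{(i)}\le1$ and $\E K^{(i)}=K$. Define
\[
g_0=g,\qquad g_i=g_{i-1}-K^{(i)}g_{i-1},\qquad\overline g=\frac1d\sum_{i=1}^dg_{i-1}.
\]
Since $(K^{(i)})^2\le K^{(i)}$, we have $\|g_i\|^2\le\|g_{i-1}\|^2-\langle g_{i-1},K^{(i)}g_{i-1}\rangle$. Thus $\|g_i\|\le\|g\|$ and
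\begin{align}
\sum_{i=1}^d\|K^{(i)}g_{i-1}\|^2\le\sum_{i=1}^d\langle g_{i-1},K^{(i)}g_{i-1}\rangle\le\|g\|^2. \label{eq:energy}
\end{align}
In the identity
\[
d\,K\overline g=g-g_d+\sum_{i=1}^d(K-K^{(i)})g_{i-1},
\]
the summands are martingale differences in $L^2(\Pi)$. By \eqref{eq:energy}, their sum has expected squared norm at most $\|g\|^2$. Hence $\E\|K\overline g\|^2\le9\|g\|^2/d^2$.

Now let $U_k=\sum_{i=1}^d(1-i/d)(Bg_{i-1})(D_{ik})$. Given the features and $\theta_k$, its terms are independent and its mean is
\[
\sum_{i=1}^d(1-i/d)K^{(i)}g_{i-1}(\theta_k)=(g-\overline g)(\theta_k).
\]
Given the features alone, $(Bg_{i-1})(D_{ik})$ has second moment $\langle g_{i-1},K^{(i)}g_{i-1}\rangle$. So \eqref{eq:energy} bounds the expected conditional variance of $U_k$ by $\|g\|^2$. Given the features and $\theta$, the $U_k$ are therefore independent, with mean $K(g-\overline g)(\theta)$ and expected variance at most $\|g\|^2+\E\|g-\overline g\|^2\le5\|g\|^2$. Their average satisfies
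\begin{align}
\E\{\overline U-Kg(\theta)\}^2\le(5/m+9/d^2)\|g\|^2\le14V/\lambda. \label{eq:Ubar}
\end{align}
By \eqref{eq:split}, \eqref{eq:Tbar} and \eqref{eq:Ubar}, $\widehat f=\overline T+\overline U$ has mean squared error at most $(2+\sqrt2+\sqrt{14})^2V/\lambda\le52V/\lambda$. Finally, $d\ge r/2$.
\end{proof}

The next theorem removes the need for an unbiased estimator. It also shows that the square-root law is tight in every convex model, and not only in a specially chosen one. We say that $(\Theta,f)$ is \emph{closed under mixing} if, for each distribution $\Lambda$ on $\Theta$, some $\theta\in\Theta$ has $P_\theta=\int P_{\vartheta}\,d\Lambda(\vartheta)$ and $f(\theta)=\int f\,d\Lambda$. For example, $\Theta$ can be any closed convex set of continuous functions $\tau$ on a compact feature space, and $f$ can be $\tau(y_0)$ or the error rate of a fixed rule.

\begin{theorem}
\label{thm:convex}
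Let $f$ be bounded and let $(\Theta,f)$ be closed under mixing. Put $M=\lceil N\sqrt m\rceil$ and
\[
\omega=\sup\{|f(\theta)-f(\vartheta)|:\chi^2(P_\vartheta\,\|\,P_\theta)\le1/M\}.
\]
Consider $\sup_\Pi\inf_{\widehat f}\E\{\widehat f-f(\theta)\}^2$ for estimators based on (i) $M$ ground-truth cases, or (ii) the manual labels in either design with $n\ge M$. In both cases it lies between $\omega^2/16$ and $418\,\omega^2$.
\end{theorem}
\begin{proof}
Case (i) is essentially known, and our construction of $\phi$ below is a Bayesian version of the duality argument of \citet{polyanskiy}; see also \citet{donoho}. Mixing $\vartheta$ with $\theta$ shows that, for all pairs with finite divergence,
\begin{align}
|f(\theta)-f(\vartheta)|\le\omega\max[1,\{M\chi^2(P_\vartheta\,\|\,P_\theta)\}^{1/2}]. \label{eq:modulus}
\end{align}
Fix $\Pi$, let $\overline f=\int f\,d\Pi$, and let $B_1$ and $K_1$ be the operators for a single case. The function $u=(1+MK_1)^{-1}(f-\overline f)$ has mean zero. Put
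\[
S=\langle u,f\rangle=\|u\|^2+M\|B_1u\|^2 .
\]
Suppose $u\ne0$. Its positive and negative parts $u_\pm$ have a common integral $\alpha\le\|u\|/2$. Let $\theta_\pm$ be the mixtures with mixing densities $(1+u_\pm/\alpha)/2$ relative to $\Pi$. Then $f(\theta_+)-f(\theta_-)=S/(2\alpha)$. Relative to the marginal distribution of a case, $P_{\theta_\pm}$ have densities $(1+B_1u_\pm/\alpha)/2\ge1/2$. Their $\chi^2$ divergence is therefore at most $\|B_1u\|^2/(2\alpha^2)$. By \eqref{eq:modulus},
\[
S\le\omega\max\{2\alpha,(2M)^{1/2}\|B_1u\|\}\le\omega(2S)^{1/2},
\]
so $S\le2\omega^2$. This is also true if $u=0$.

The single-case statistic $\phi=\overline f+MB_1u$ has conditional mean $(f-u)(\theta)$ and expected conditional variance at most $M^2\|B_1u\|^2$. In case (i), its sample mean has risk at most $S$. In case (ii), $f-u$ satisfies Assumption \ref{as:unbiased} with $V=M^2\|B_1u\|^2/N$, and $r\ge\sqrt m$. Theorem \ref{thm:common}, or Theorem \ref{thm:main} with Remark \ref{rem:order}, gives an estimator of $f-u$ with risk at most $104V/\sqrt m\le208M\|B_1u\|^2$. As an estimator of $f$, its risk is at most
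\[
\{\|u\|+(208M)^{1/2}\|B_1u\|\}^2\le209S\le418\,\omega^2 .
\]

For the lower bounds, take the uniform prior on a pair $\theta,\vartheta$ with $\chi^2\le1/M$. If the data have densities $q_0$ and $q_1$, the Cauchy--Schwarz inequality bounds the Bayes risk as
\[
\tfrac14\{f(\theta)-f(\vartheta)\}^2\int\frac{2q_0q_1}{q_0+q_1}\ge\tfrac14\{f(\theta)-f(\vartheta)\}^2\Big(\int\sqrt{q_0q_1}\Big)^2 .
\]
It suffices to show that the last factor is at least $1/4$. In case (i) it is at least $(1+\chi^2)^{-M}\ge e^{-1}$. In case (ii), give the analyst $\theta_1,\ldots,\theta_m$. Each is independently correct with probability $(1+z)/2$, where, writing $p_0$ and $p_1$ for the densities of $N$ cases,
\[
z=\frac12\int\frac{(p_0-p_1)^2}{p_0+p_1}\le\frac{e^{N/M}-1}2\le\frac{e-1}{2\sqrt m}.
\]
The factor is then $(1-z^2)^m\ge1-mz^2\ge1/4$.
\end{proof}

We finish with the error rate of a nonparametric classifier. Let $Y$ be uniform on the unit torus of dimension $p$. Let $\Theta$ be the class of functions $\tau$ with values in $[0,1]$ and H\"older seminorm of order $s>0$ at most $L$. Put $\gamma=s/(2s+p)$. With $n$ ground-truth labels, the minimax excess error is of order $n^{-\gamma}$ \citep{audibert}. Define $\mathcal E_M$ as before, with the supremum now over all priors on $\Theta$.

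\begin{theorem}
\label{thm:holder}
There are constants $0<c<c'$, depending only on $s$, $L$ and $p$, for which the following hold.

(a) In the separate design with $n\ge N$,
\[
cM^{-\gamma}\le\mathcal E_M\le c'M^{-\gamma},\qquad M=\min\{N\sqrt m,\ (mnN^2)^{1/3}\}.
\]

(b) In the common design, for all $n$,
\[
c(N\sqrt m)^{-\gamma}\le\mathcal E_M\le c'\{\min(n,N\sqrt m)\}^{-\gamma}.
\]
In particular, $\mathcal E_M=O(n^{-\gamma})$ if and only if $n=O(N\sqrt m)$.
\end{theorem}
\begin{proof}
We write $\lesssim$ for inequality up to such a constant. For a bounded kernel of sufficiently high order and bandwidth $b$, let $T$ be the kernel estimate of $\tau(y)$ from $N$ cases, and let $f$ be its expectation. Then $|f-\tau(y)|\lesssim b^s$ and $V\lesssim1/(Nb^p)$. Theorem \ref{thm:main} and Remark \ref{rem:order} give an estimator with
\[
\E\{\widehat\tau(y)-\tau(y)\}^2\lesssim b^{2s}+1/(Mb^p).
\]
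The plug-in rule has excess error at most $2\int|\widehat\tau-\tau|$. Taking $b=M^{-1/(2s+p)}$ proves the upper bound in (a). Theorem \ref{thm:common} does the same for (b) when $n\ge N$. When $n<N$, apply the kernel estimate to the labels of the first expert. It estimates $f(\theta_1)$ with variance $\lesssim1/(nb^p)$, and $\E\{f(\theta_1)-f(\theta)\}^2=2\int(1-x)\,d\nu\le2V$.

For the lower bounds, take $M$ as in (a), or $M=N\sqrt m$ for (b). In both cases $M\ge N$. Partition the torus into cubes of side $b=1/\lceil M^{1/(2s+p)}\rceil$ and volume $v=b^p$. Let $\psi_i$ be a fixed smooth bump with values in $[0,1]$, rescaled to lie inside cube $i$. Put
\[
\tau(y;\theta)=\tfrac12+\delta\sum_i\theta^{(i)}\psi_i(y),\qquad\delta=\epsilon b^s,
\]
with independent uniform signs $\theta^{(i)}$. For a small constant $\epsilon\le1/8$ these functions lie in the class, and $\delta^2v\le\epsilon^2/M$. The excess error of a rule is $2\delta\sum_i\int\psi_i(y)1\{\text{the rule disagrees with }\theta^{(i)}\text{ at }y\}\,dy$. Its expectation is $\gtrsim\delta$ provided that the data distributions under any $\theta,\tilde\theta$ differing in just one sign $i$ are within $1/2$ in total variation. We verify this condition.

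Replacing one case of $D_k$ changes any posterior probability by a factor of at most $\{(1+2\delta)/(1-2\delta)\}^2\le1+16\delta$. The total variation distance between $P_\theta$ and $P_{\tilde\theta}$ is at most $2\delta v$. Switching the distribution of one case, in either direction, therefore multiplies the probability of any value of $\theta_k$ by at most $1+32\delta^2v$. After $N$ switches, the likelihood ratio of $\theta_k$ under $\tilde\theta$ and $\theta$ lies in $[e^{-a},e^a]$, where $a=32N\delta^2v\le1/2$.

The posterior factorises over the cubes, so the signs of $\theta_k$ other than the $i$th have the same distribution under $\theta$ and $\tilde\theta$. Reveal these signs, and condition on them and on the features to be labelled. Let $q$ and $\tilde q$ be the two conditional probabilities that $\theta_k^{(i)}=1$. The likelihood ratio bound gives $|\tilde q-q|\le(e^a-1)\min(q,1-q)$. Let $H_\pm$ be the distributions of the labels of expert $k$ when $\theta_k^{(i)}=\pm1$. The labels have distribution $H=qH_++(1-q)H_-$ under $\theta$, and the corresponding mixture $\tilde H$ under $\tilde\theta$. Since $H\ge\min(q,1-q)(H_++H_-)$,
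\[
\chi^2(\tilde H\,\|\,H)\le\frac{(e^a-1)^2}2\sum\frac{(H_+-H_-)^2}{H_++H_-}\le(e^a-1)^2\min\{1,\mathrm{KL}(H_+\|H_-)\}\lesssim a^2\min(1,\delta^2n_{ik}).
\]
Here KL is the Kullback--Leibler divergence, and $n_{ik}$ is the number of instances in cube $i$ labelled by expert $k$, which has mean $nv$. In either design the experts are independent given the parameter and the features. The KL divergence for the full data is therefore
\[
\lesssim ma^2\min(1,n\delta^2v)\lesssim\epsilon^4\min(mN^2/M^2,\ mnN^2/M^3)\le\epsilon^4 .
\]
Pinsker's inequality gives the required condition for small $\epsilon$, and $\delta\gtrsim M^{-\gamma}$.
\end{proof}

\section{Numerical values}
\label{sec:numerical}
Table \ref{tab:are} evaluates the formulae of Theorem \ref{thm:are} for $\rho=0$; no simulation is involved. Knowledge of the prior matters little in small groups. In large groups it can decide whether the manual labels are better or worse than the ground truth. By part (a), the manual labels are at least as good exactly when $m\ge\max_{t\ge0}(r-t)Q(t)$. The smallest such groups have $3$, $6$, $18$ and $54$ members for $r=1,2,5$ and $10$. For large $r$ the required size is asymptotically $2r^2/(3\sqrt3)$, whereas $r$ experts would suffice if their verified cases could be pooled.

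\begin{table}[ht]
\centering
\caption{Minimax efficiency of the manual labels relative to the ground-truth labels when the prior is known, with the efficiency for an unknown prior in parentheses.}
\label{tab:are}
\vspace{0.2cm}
\begin{tabular}{@{}rrrrr@{}}
\toprule
$n/N$ & $m=5$ & $m=10$ & $m=50$ & $m=100$\\
\midrule
1 & 1.55 (1.54) & 2.43 (2.29) & 5.38 (3.50) & 7.21 (3.74)\\
10 & 0.23 (0.21) & 0.39 (0.29) & 0.97 (0.37) & 1.35 (0.39)\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
Giving the experts finite experience addresses both of the problems raised by \citet{ahfock}. The labelling errors become correlated, the relative efficiency can fall on either side of one, and it can still be calculated exactly. Consider a large group with independent experience that supplies many labels. Its verified cases number $mN$. Under the least favourable prior, its labels are worth about $2N\sqrt m$ cases to an analyst who knows the prior, and fewer than $4N$ to one who does not.

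The analysis has limitations. The experts are exact Bayesians with a common prior, and risks are averaged over that prior before the worst case is taken. Particular priors can be more favourable: in the normal model, a diffuse prior gives $m/Q(0)$ in place of $\meff$. The estimators in Theorems \ref{thm:main} and \ref{thm:common} require a function of the operator $K$, and we make no claim that they can be computed efficiently in general.

Two quantities remain undetermined. The first is the exact ARE with a known prior when $n<N$, for which Theorem \ref{thm:are}(b) gives a lower bound. The second is the nonparametric rate in the common design when $n$ is much smaller than $N\sqrt m$. There Theorem \ref{thm:holder} shows that the label noise is harmless, but not how much more informative than the ground truth the manual labels can be.

\end{document}
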